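\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\para}[1]{\par\addvspace{0.8\baselineskip}\noindent\textbf{#1.}\enspace\ignorespaces}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Cg}{\mathcal C_{\mathrm{occ}}}
\newcommand{\Cl}{\mathcal C_{\mathrm{int}}}
\newcommand{\Bg}{B_{\mathrm{occ}}}
\newcommand{\Bl}{B_{\mathrm{int}}}
\newcommand{\Noff}{N_{\mathrm{off}}}
\newcommand{\so}{\mathsf o}
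\newcommand{\sg}{\mathsf g}
\newcommand{\sfail}{\mathsf f}
\newcommand{\ba}{\mathbf a}

\title[Action Frequency and Robustness in Continuous-Time RL]{The Action Frequency Needed for Occupancy-Based Robustness Guarantees in Continuous-Time Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cao, Acero, \v{S}i\v{s}ka and Zhang proved two robustness certificates for entropy-regularized policies in finite, discounted, continuous-time Markov decision processes. Both concern the averaged dynamics of a randomized policy, so neither involves an action frequency. We determine how often a controller that plays one action at a time, and observes only the state, must switch the action it assigns to a state in order to deliver them. Take $n\ge4$ states, $m\ge2$ actions, discount rate $r$, and a bound $\Lambda\ge2m^2nr$ on the exit rate plus $r$. For $\eta$ below an absolute constant, delivering a fraction $1-\eta$ of the occupancy-based certificate under joint perturbations of rates and rewards takes
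\[
\Theta\Big(m\,n^{3/2}\,\eta^{-1/2}\log\frac{\Lambda}{nr}\Big)
\]
expected discounted switches in the worst case. The lower bound holds for all randomized, history-dependent controllers. The upper bound is attained by a round-robin schedule that needs only the policy and $\Lambda$, whereas resampling at a Poisson clock can need order $\Lambda/(r\eta)$ switches. In contrast, a controller that knows the baseline model can deliver the intensity-based certificate with no switches.
\end{abstract}

\keywords{Policy robustness; entropy regularization; action frequency; relaxed controls; continuous-time Markov decision processes}

\maketitle

\section{Introduction}

A robustness guarantee is useful only if it holds for the controller that is deployed. In continuous-time reinforcement learning (RL), the analysis usually treats a randomized policy as a relaxed control, under which the state follows the policy-averaged generator. A physical controller applies one action at each moment and can change it only finitely often.

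Cao, Acero, \v{S}i\v{s}ka and Zhang~\cite{cao} recently proved robustness guarantees for entropy regularization in continuous-time Markov decision processes (CTMDPs). They give two certificates under joint perturbations of rates and rewards. One measures a perturbation by its effect on the occupancy measure, and the other by the relative entropy rate of the jump intensities. A main advantage they claim over discrete-time results is that these guarantees are invariant to the action frequency.

Both certificates are statements about the averaged generator. They are linked to an implementation in \cite[Appendix B.1]{cao}, where the action is resampled at every tick of the clock that drives the system. That clock must have a rate that does not depend on the action, and the controller must see all its ticks, including those at which the state does not move. A server that sees only job completions, or a dealer who sees only her own fills, has no such clock. For a known model this is harmless, because the sampling probabilities can be reweighted by the exit rates~\cite{feinberg}. Under model uncertainty the correct weights are unknown. We therefore ask:
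\begin{quote}
\emph{How often must a controller that observes only the state switch actions in order to deliver these certificates on the whole robust set?}
\end{quote}

\para{Our Contribution}
We answer this question for finite discounted CTMDPs with $n$ states, $m$ actions and discount rate $r$, when the exit rate plus $r$ is at most $\Lambda$ in every model. A \emph{switch} is a change of the action assigned to a state. We count switches in expectation, with discounting.
\begin{itemize}[leftmargin=10mm]
\item For $n\ge4$, $m\ge2$, $\Lambda\ge2mnr$ and small $\eta$, we construct a CTMDP in which every controller that delivers a fraction $1-\eta$ of the occupancy-based certificate makes $\Omega\big(mn^{3/2}\eta^{-1/2}\log\frac{\Lambda}{mnr}\big)$ switches between jumps of the state, in some model of the robust set (Theorem~\ref{thm:lower}). Without the clock, this certificate therefore cannot be made invariant to the action frequency. Event-driven sampling already fails with four states and unperturbed rewards (Example~\ref{ex:poisson}).
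\item We give a controller that reproduces every state--action occupancy of any stationary policy to relative error $O(\eta)$, simultaneously in all models with rate bound $\Lambda$ (Theorem~\ref{thm:upper}). When $\Lambda\ge2m^2nr$, its number of switches matches the lower bound in $n$, $m$, $\eta$ and $\Lambda/r$ up to an absolute constant (Corollary~\ref{cor:tight}). Resampling at a Poisson clock can need order $\Lambda/(r\eta)$ switches, so the dependence on the event rate improves from linear to logarithmic.
\item The intensity-based certificate can be delivered in full with no switches, by a controller that knows the baseline model (Proposition~\ref{prop:local}). This short argument combines~\cite{cao} with a known splitting of policies. It shows that the two certificates have very different execution costs.
\end{itemize}

\subsection{Closely Related Works}

\para{Entropy regularization and robustness}
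Eysenbach and Levine~\cite{eysenbach} bounded the robust value from below by an entropy-regularized objective with a logarithmic reward. Ashlag et al.~\cite{ashlag} did so for robust sets defined by occupancy ratios. Both work in discrete time, where a randomized policy is executed exactly by sampling once per step. We take the continuous-time certificates of~\cite{cao} as given and study the cost of executing them.

\para{Execution of randomized policies}
Jia, Ouyang and Zhang~\cite{jia} proved first-order weak convergence of sample-and-hold execution for diffusions with regular coefficients. Sum-up rounding gives first-order accuracy for ordinary differential equations~\cite{sager}. Zhong and Ouyang~\cite{zhong} found the leading loss in a known jump model when actions are held on a time grid, even across jumps. For a known model, the occupancy measure of a randomized policy can be reproduced exactly by acting only at jumps~\cite{feinberg}, or by mixing deterministic stationary policies~\cite{splitting}. Round-robin and rotor rules reproduce long-run frequencies in discrete time~\cite{ross,rotor}. To our knowledge, no earlier work determines the switching cost of executing a discounted continuous-time policy uniformly over unknown rates.

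\para{Techniques}
Our count of switches is a continuous-time form of the local switching cost of~\cite{bai}. Geometric schedules with a random phase are familiar from online search~\cite{kao}, and the initial part of our schedule is a Strang splitting~\cite{strang}. The exponent of $\eta$ parallels the second-order barrier for splittings with positive steps~\cite{sheng}, although our lower bound covers adaptive, randomized controllers and only one-sided error. Lemma~\ref{lem:factor} adapts the last-exit-tree formula for local times in \cite[Proposition 2.1]{huang} to rates that vary with local time. Its combinatorial part is the argument behind the BEST theorem~\cite{best}. The multilinearity in Lemma~\ref{lem:multi} is classical, and is related to the entrywise perturbation theory of Markov chains~\cite{ocinneide}.

\section{Problem Formulation}\label{sec:setup}

\para{CTMDPs and their certificates}
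Let $\mathcal S$ and $\mathcal A$ be state and action sets of sizes $n$ and $m$, and let $\mathcal A_s\subseteq\mathcal A$ be the nonempty set of actions available at $s$. Fix $r>0$ and an initial law $\rho$. A \emph{model} $\theta$ consists of rates $\lambda^a_{ss',\theta}\ge0$ for $s'\ne s$ and rewards $R_\theta(s,a)>0$. For $\Lambda\ge r$, let $\Theta_\Lambda$ be the set of all models with
\[
q_\theta(s,a):=r+\sum_{s'\ne s}\lambda^a_{ss',\theta}\le\Lambda\qquad\text{for all }s\in\mathcal S,\ a\in\mathcal A_s .
\]
A stationary randomized policy $\pi$ has the generator $Q^\pi_\theta$ with off-diagonal entries $\sum_a\pi(a|s)\lambda^a_{ss',\theta}$. Its normalized occupancy measures and its value are
\[
d^\pi_\theta=r\rho(rI-Q^\pi_\theta)^{-1},\qquad \nu^\pi_\theta(s,a)=d^\pi_\theta(s)\pi(a|s),\qquad J(\pi;\theta)=\frac1r\sum_{s,a}\nu^\pi_\theta(s,a)R_\theta(s,a).
\]

Fix a baseline $\theta\in\Theta_\Lambda$, a policy $\pi$, a reference policy $\mu$ of full support, a temperature $\tau>0$ and a budget $\varepsilon\ge0$. For $\tilde\theta\in\Theta_\Lambda$ and $d^\pi_\theta(s)>0$, put
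\[
f_{\tilde\theta}(s,a)=\log\frac{d^\pi_\theta(s)R_\theta(s,a)}{d^\pi_{\tilde\theta}(s)R_{\tilde\theta}(s,a)},\qquad
c_{\tilde\theta}(s,a)=\sum_{s'\ne s}\ell\big(\lambda^a_{ss',\theta},\lambda^a_{ss',\tilde\theta}\big)-r\log\frac{R_{\tilde\theta}(s,a)}{R_\theta(s,a)} .
\]
Here $\ell(x,y)=x\log(x/y)-x+y$, with $\ell(0,y)=y$ and $\ell(x,0)=\infty$ for $x>0$. With sums over the support of $d^\pi_\theta$, the occupancy-based and intensity-based robust sets are
\begin{align*}
\Cg&=\Big\{\tilde\theta\in\Theta_\Lambda:\ \tau\log\sum_{s}d^\pi_\theta(s)\sum_a\mu(a|s)e^{f_{\tilde\theta}(s,a)/\tau}\le\varepsilon\Big\},\\
\Cl&=\Big\{\tilde\theta\in\Theta_\Lambda:\ \sum_{s}d^\pi_\theta(s)\,\tau\log\sum_a\mu(a|s)e^{c_{\tilde\theta}(s,a)/\tau}\le\varepsilon\Big\}.
\end{align*}
Write $\mathcal R=\sum_{s,a}\nu^\pi_\theta(s,a)\log R_\theta(s,a)$ and $\mathcal H=\sum_sd^\pi_\theta(s)\,\mathrm{KL}(\pi(\cdot|s)\|\mu(\cdot|s))$. Theorems 3.2 and 3.6 of~\cite{cao} give the certificates
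\begin{align}
J(\pi;\tilde\theta)&\ge\Bg:=r^{-1}\exp\big(\mathcal R-\tau\mathcal H-\varepsilon\big)&&\text{for all }\tilde\theta\in\Cg,\label{eq:glob}\\
J(\pi;\tilde\theta)&\ge\Bl:=r^{-1}\exp\big(\mathcal R-(\tau\mathcal H+\varepsilon)/r\big)&&\text{for all }\tilde\theta\in\Cl.\label{eq:loc}
\end{align}
The second is stated there for models with the same possible jumps as $\theta$. Our proofs use only~\eqref{eq:glob}.

\para{Controllers and action frequency}
A \emph{controller} $\sigma$ has a private random seed and observes the state path. At time $0$, and whenever the state jumps, it chooses a \emph{plan} as a measurable function of the seed and the path so far. A plan in state $s$ is a right-continuous map $a:[0,\infty)\to\mathcal A_s$ with finitely many changes on bounded intervals. After a time $u$ in the current visit, the action is $a(u)$ and the state jumps to $s'$ at rate $\lambda^{a(u)}_{ss',\tilde\theta}$, where $\tilde\theta$ is the true model. No information arrives between jumps, so planning in advance loses no generality. The controller may depend on all the data fixed above, but not on $\tilde\theta$. Writing $S_t$ and $A_t$ for the state and action, we set
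\[
\nu^\sigma_{\tilde\theta}(s,a)=r\,\E\int_0^\infty e^{-rt}\ind\{S_t=s,A_t=a\}\dd t,\qquad J(\sigma;\tilde\theta)=\frac1r\sum_{s,a}\nu^\sigma_{\tilde\theta}(s,a)R_{\tilde\theta}(s,a).
\]

A \emph{switch} is a time $t$ at which $A_t$ differs from the action last used in the state $S_t$. The first action used in a state is not a switch, so a deterministic stationary policy makes none. A switch is \emph{off-event} if the state does not jump at that time. Define
\[
N(\sigma;\tilde\theta)=\E\sum_{\text{switches }t}e^{-rt},\qquad \Noff(\sigma;\tilde\theta)=\E\sum_{\text{off-event switches }t}e^{-rt}.
\]
The \emph{action frequency} $rN$ is the discounted average number of switches per unit time. Clearly $\Noff\le N$. We bound $\Noff$ from below and $N$ from above, so the results hold whether or not switches at jumps are charged.

\section{Main Theoretical Results}

\subsection{A Lower Bound for the Occupancy-Based Certificate}

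We first show that~\eqref{eq:glob} cannot in general be delivered at a bounded action frequency.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\eta_0>0$ with the following property. Let $n\ge4$, $m\ge2$, $\Lambda\ge2mnr$, $\tau>0$ and $\varepsilon\ge0$. Let $\mathcal A_s=\mathcal A$ for all $s$, and let $\mu$ be uniform.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=10mm]
\item There are $\rho$, a baseline $\theta\in\Theta_\Lambda$, and a policy $\pi$ that maximizes $\Bg$, such that the following holds for all $0<\eta\le\eta_0$. If a controller satisfies
\begin{equation}\label{eq:deliver}
J(\sigma;\tilde\theta)\ge(1-\eta)\Bg\qquad\text{for all }\tilde\theta\in\Cg,
\end{equation}
then for some $\tilde\theta\in\Cg$,
\begin{equation}\label{eq:lower}
\Noff(\sigma;\tilde\theta)\ge c_0\,\frac{m\,n^{3/2}}{\sqrt\eta}\,\log\frac{\Lambda}{mnr}.
\end{equation}
\item Suppose also that $\varepsilon=\log\frac{1+2^{n-3}}2$ and $\Lambda\ge(1+2^{n-3})r$. Then, with a baseline that may depend on $\eta$, the same holds when $\Cg$ is restricted to models with $R_{\tilde\theta}=R_\theta$.
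\end{enumerate}
\end{theorem}

Condition~\eqref{eq:deliver} does not ask the controller to imitate $\pi$. It may learn and adapt in any way that earns the certified value. Letting $\eta\to0$ in (i) shows that no controller with bounded action frequency on $\Cg$ delivers the full certificate.

The proof, given in Appendix~\ref{app:lower}, uses a chain of $n-3$ stages. Each stage has a hidden time scale and a hidden action that speeds up progress. The averaged policy tries all actions at once. A real controller must cycle through them on each of about $\log(\Lambda/(mnr))$ scales, and with $j$ switches per scale it loses at least a fraction of order $(m/(m+j))^2$ at that stage. These losses accumulate along the chain. The smallest instance already defeats the standard sampling rules.

\begin{example}[\textbf{Event-driven and Poisson sampling}]\label{ex:poisson}
Take states $\so,1,\sg,\sfail$, two actions, uniform $\pi=\mu$, $\varepsilon=\log\frac32$, $\Lambda\ge3r$ and $0<\eta\le1/120$. The process starts at $\so$, and $\sg,\sfail$ are absorbing. In every model below, the reward is $1$ at $\so,\sg$ and $2\eta/3$ elsewhere. The only baseline transition is $\so\to\sg$, at rate $r$. Hence $d^\pi_\theta(\so)=d^\pi_\theta(\sg)=\frac12$ and $\Bg=2/(3r)$.

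For $x\in[r,2\Lambda/5]$, the model $\theta_x$ has the transitions $\so\to1$ at rate $2r$, $1\to\sfail$ at rate $x-r$, and $1\to\sg$ at rate $3x/2$ or $x/2$ according to the action. Then $d^\pi_{\theta_x}(\so)=d^\pi_{\theta_x}(\sg)=\frac13$, so $\theta_x\in\Cg$.

Let $\sigma$ resample from $\pi$ at each jump and at each tick of an independent Poisson clock of rate $\omega\ge0$. Conditioning on the first jump or tick shows that the discounted probability of moving from $1$ to $\sg$ is $(7x+4\omega)/(15x+8\omega)$. Therefore
\[
\frac{J(\sigma;\theta_x)}{\Bg}\le1-\frac{x}{30x+16\omega}+\eta .
\]
Event-driven sampling ($\omega=0$) violates~\eqref{eq:deliver}. Taking $x=2\Lambda/5$, we see that~\eqref{eq:deliver} forces $\omega\ge\Lambda/(160\eta)$. In the model $\theta_r$, such a clock produces order $\Lambda/(r\eta)$ off-event switches in state $1$ alone.
\end{example}

\begin{remark}[\textbf{What the controller observes}]
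The perturbed models in the proof of Theorem~\ref{thm:lower} share one reward function, so observing rewards would not help. Observing the clock of \cite[Appendix B.1]{cao} would help, since resampling at its ticks is exact. The theorem shows that this assumption cannot be dropped.
\end{remark}

\subsection{A Matching Upper Bound}

Fix a policy $\pi$ and an integer $K\ge3$, and put $\delta=1/K$ and $h=1/(e\Lambda)$. For each pair $(s,a)$ with $\pi(a|s)>0$, draw $V_{s,a}$ uniformly from $[0,1)$, independently, and set
\[
w_{s,a}=\pi(a|s)\,e^{\delta V_{s,a}}.
\]
The \emph{geometric round-robin controller} $\sigma_K$ keeps one timetable for each state. The timetable of $s$ advances only while the process is at $s$, and resumes where it stopped when the process returns. It consists of \emph{sweeps}, each of which plays every action in the support of $\pi(\cdot|s)$ once.
\begin{itemize}[leftmargin=10mm]
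\item \emph{Phase 1} has $2K$ sweeps, alternately in a fixed order and its reverse. In each, action $a$ is played for a time $hw_{s,a}/(2K)$.
\item \emph{Phase 2} has sweeps $j=0,1,2,\dots$, each in increasing order of $V_{s,a}$. In sweep $j$, action $a$ is played for a time $hw_{s,a}e^{\delta j}(e^\delta-1)$.
\end{itemize}
This controller depends only on $\pi$, $\Lambda$ and $K$.

\begin{theorem}\label{thm:upper}
For every policy $\pi$, integer $K\ge3$, initial law $\rho$, model $\tilde\theta\in\Theta_\Lambda$ and pair $(s,a)$,
\begin{equation}\label{eq:accuracy}
\Big(1-\frac{5n}{K^2}\Big)\nu^\pi_{\tilde\theta}(s,a)\le\nu^{\sigma_K}_{\tilde\theta}(s,a)\le e^{5n/K^2}\,\nu^\pi_{\tilde\theta}(s,a).
\end{equation}
On every path, $\sigma_K$ makes at most $mnK\big(4+\log(1+\Lambda t/n)\big)$ switches up to time $t$. Moreover,
\[
N(\sigma_K;\tilde\theta)\le mnK\Big(4+\log\Big(1+\frac{\Lambda}{nr}\Big)\Big).
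\]
\end{theorem}

The error in~\eqref{eq:accuracy} is relative and holds model by model. So $\sigma_K$ inherits, up to the factor $1-5n/K^2$, every worst-case guarantee that $\pi$ has on any subset of $\Theta_\Lambda$.

Late sweeps can contain very many jumps, so the theorem does not follow from a small-step expansion. The proof, given in Appendix~\ref{app:upper}, views the cumulative times spent on the actions at a state as a curve. A randomized policy traces a ray, and a timetable traces a staircase. The occupancy measure depends on these curves only through line integrals, with at most one factor per state in each term. The main step is an exact identity: the random staircase of Phase~2 has the same expected line integrals as the corresponding part of the random ray with direction $w_s$. Up to a small error from Phase~1, $\sigma_K$ thus has the occupancy measure of a mixture of stationary policies close to $\pi$, however fast the state moves.

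\begin{corollary}\label{cor:tight}
Let $n\ge4$, $m\ge2$, $\Lambda\ge2m^2nr$, $\tau>0$, $\varepsilon\ge0$ and $0<\eta\le\eta_0$. Then, with absolute implied constants,
\[
\sup_{(\mathcal A_s),\rho,\theta,\mu,\pi}\ \ \inf_{\sigma\text{ satisfying \eqref{eq:deliver}}}\ \ \sup_{\tilde\theta\in\Cg}N(\sigma;\tilde\theta)=\Theta\Big(\frac{m\,n^{3/2}}{\sqrt\eta}\log\frac\Lambda{nr}\Big).
\]
The same holds with $\Noff$ in place of $N$.
\end{corollary}

\begin{proof}
For the upper bound, take $K=\lceil\sqrt{5n/\eta}\,\rceil$ in Theorem~\ref{thm:upper} and use~\eqref{eq:glob}. For the lower bound, use Theorem~\ref{thm:lower}(i). Since $m^2\le\Lambda/(nr)$, we have $\log\frac\Lambda{mnr}\ge\frac12\log\frac\Lambda{nr}$.
\end{proof}

\subsection{The Intensity-Based Certificate Needs No Switches}

Write $\ba=(a_s)_{s\in\mathcal S}$ for a deterministic stationary policy.

\begin{proposition}\label{prop:local}
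For any baseline $\theta$ and policy $\pi$, the numbers
\[
P(\ba)=\frac{\det(rI-Q^{\ba}_\theta)}{\det(rI-Q^\pi_\theta)}\prod_s\pi(a_s|s)
\]
form a probability distribution. Let $\sigma$ draw $\ba$ from $P$ at time $0$ and follow it forever. Then $N(\sigma;\tilde\theta)=0$ and $J(\sigma;\tilde\theta)\ge\Bl$ for all $\tau>0$, $\varepsilon\ge0$ and $\tilde\theta\in\Cl$.
\end{proposition}

The proof is in Appendix~\ref{app:local}. The set $\Cl$ and the bound~\eqref{eq:loc} involve $\pi$ only through its baseline occupancy $\nu^\pi_\theta$, and a mixture of deterministic policies can match that one measure. The set $\Cg$ also involves the occupancy of the averaged policy in the perturbed model, which the controller does not know.

\section{Conclusion}

The two certificates of~\cite{cao} have different costs for a controller that observes only the state. The intensity-based one needs a single random draw. In the range of Corollary~\ref{cor:tight}, the occupancy-based one needs $\Theta\big(mn^{3/2}\eta^{-1/2}\log(\Lambda/(nr))\big)$ switches in the worst case. Its dependence on the event rate can be reduced to a logarithm, and no further.

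\para{Limitations and Future Work}
The hard models change which jumps are possible, as~\eqref{eq:glob} allows. The factor $n^{3/2}$ uses either reward perturbations that are exponentially large in $n$ or a budget $\varepsilon$ of order $n$. We have not determined the dependence on $n$ for a fixed budget with unperturbed rewards, or for additive error. We do not claim matching bounds when $\Lambda<2m^2nr$, and we have not optimized the constants $c_0$ and $\eta_0$. Finally, our controllers observe the state continuously, and the cost of observation is not counted.

\begin{thebibliography}{99}
\bibitem{best} T.~van Aardenne-Ehrenfest and N.~G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin}, 28, 1951.
\bibitem{ashlag} Y.~Ashlag, U.~Koren, M.~Mutti, E.~Derman, P.-L. Bacon and S.~Mannor. State entropy regularization for robust reinforcement learning. \emph{NeurIPS}, 2025.
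\bibitem{bai} Y.~Bai, T.~Xie, N.~Jiang and Y.-X. Wang. Provably efficient Q-learning with low switching cost. \emph{NeurIPS}, 2019.
\bibitem{cao} J.~Cao, F.~Acero, D.~\v{S}i\v{s}ka and Y.~Zhang. Entropy regularization improves policy robustness in continuous-time reinforcement learning. arXiv:2607.03168, 2026.
\bibitem{eysenbach} B.~Eysenbach and S.~Levine. Maximum entropy RL (provably) solves some robust RL problems. \emph{ICLR}, 2022.
\bibitem{feinberg} E.~A. Feinberg. Continuous time discounted jump Markov decision processes: a discrete-event approach. \emph{Math. Oper. Res.}, 29, 2004.
\bibitem{splitting} E.~A. Feinberg and U.~G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. \emph{Math. Oper. Res.}, 37, 2012.
\bibitem{rotor} A.~E. Holroyd and J.~Propp. Rotor walks and Markov chains. \emph{Contemp. Math.}, 520, 2010.
\bibitem{huang} R.~Huang, D.~Kious, V.~Sidoravicius and P.~Tarr\`es. Explicit formula for the density of local times of Markov jump processes. arXiv:1803.06930, 2018.
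\bibitem{jia} Y.~Jia, D.~Ouyang and Y.~Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981, 2025.
\bibitem{kao} M.-Y. Kao, J.~H. Reif and S.~R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. \emph{Inform. and Comput.}, 131, 1996.
\bibitem{ocinneide} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 65, 1993.
\bibitem{ross} K.~W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. \emph{Oper. Res.}, 37, 1989.
\bibitem{sager} S.~Sager, H.~G. Bock and M.~Diehl. The integer approximation error in mixed-integer optimal control. \emph{Math. Program.}, 133, 2012.
\bibitem{sheng} Q.~Sheng. Solving linear partial differential equations by exponential splitting. \emph{IMA J. Numer. Anal.}, 9, 1989.
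\bibitem{strang} G.~Strang. On the construction and comparison of difference schemes. \emph{SIAM J. Numer. Anal.}, 5, 1968.
\bibitem{zhong} T.~Zhong and Y.~Ouyang. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878, 2026.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with a single stage. Fix $x_0>0$, an integer $L\ge1$, and the set of scales $X=\{x_0,2x_0,\dots,2^{L-1}x_0\}$. Let $\langle\cdot\rangle$ denote the uniform average over $b\in\mathcal A$. For a plan $a(\cdot)$ and a scale $x\in X$, put
\[
T_b(u)=\int_0^u\ind\{a(v)=b\}\dd v,\qquad y_b(u)=\frac x2\big(mT_b(u)-u\big),
\]
\[
Z(x,u)=\frac12\Big(\big\langle e^{-y_b(u)}\big\rangle+e^{-y_{a(u)}(u)}\Big).
\]
Note that $\langle y_b\rangle=0$, and hence $\langle e^{-y_b}\rangle\ge1$. Let $x$ be uniform on $X$ and, given $x$, let $U$ be exponential with rate $2x$. With $\varphi(y)=e^{-y}-1+y\ge0$, define
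\[
D=\E\big\langle\varphi(y_b(U))\big\rangle,\qquad G=\E\big[\text{number of changes of }a(\cdot)\text{ in }(0,U)\big].
\]

\begin{lemma}\label{lem:stage}
For $m\ge2$ and every plan,
\[
\E Z(x,U)=1-D,\qquad \E[-\log Z(x,U)]\le4D,\qquad 1+\frac{60\,G}{mL}\ge\frac1{200\sqrt D}.
\]
\end{lemma}

\begin{proof}
Let $F$ be a $C^1$ function with $F(0)=0$ and $|F(y)|+|F'(y)|=O(1+|y|+e^{-y})$. For almost every $u$,
\[
\frac{\mathrm d}{\mathrm du}F(y_b(u))=\frac x2F'(y_b(u))\big(m\ind\{a(u)=b\}-1\big).
\]
Integrate by parts against $2xe^{-2xu}\dd u$. The boundary terms vanish because $-xu/2\le y_b(u)\le mxu/2$. Dividing by $x/2$ and averaging over $b$ and $x$ gives
\begin{equation}\label{eq:ibp}
\E F'\big(y_{a(U)}(U)\big)=\E\big\langle F'(y_b(U))+4F(y_b(U))\big\rangle .
\end{equation}

\emph{First claim.} We have $\E\langle e^{-y_b(U)}\rangle=1+D$. With $F(y)=1-e^{-y}$, \eqref{eq:ibp} gives $\E e^{-y_{a(U)}(U)}=1-3D$. Hence $\E Z=1-D$.

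\emph{Second claim.} Let $\psi(y)=-\log\frac{1+e^{-y}}2$. Then $-\log Z(x,u)\le\psi(y_{a(u)}(u))$, and $\psi(y)\le y/2$ by the AM--GM inequality. With $z=\varphi'(y)=1-e^{-y}$, we have $\psi(y)=-\log(1-z/2)$. This lies in $[0,z]$ when $0\le z<1$, and in $[z,0]$ when $z\le0$. So $F(y)=\int_0^y\psi$ satisfies $0\le F\le\varphi$. By~\eqref{eq:ibp},
\[
\E[-\log Z]\le\E\big\langle y_b(U)/2+4\varphi(y_b(U))\big\rangle=4D.
\]

\emph{Third claim.} The windows $W_x=(\frac1{2x},\frac1x)$, $x\in X$, are disjoint. Let $C_{x,b}$ be the number of changes of the plan in $W_x$ to or from the action $b$. They cut $W_x$ into $C_{x,b}+1$ intervals. On each, $y_b$ is affine with slope at least $x/2$ in absolute value. For $t=1/(16(C_{x,b}+1))$, the set $\{u\in W_x:|y_b(u)|<t\}$ therefore has length at most $(C_{x,b}+1)4t/x=1/(4x)$.

The rest of $W_x$ has length at least $1/(4x)$. On it, $\varphi(y_b)\ge\varphi(t)\ge t^2/3$, and the conditional density of $U$ is at least $2xe^{-2}$. Thus
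\[
\E\big[\varphi(y_b(U))\mid x\big]\ge\frac{1}{1536\,e^2(1+C_{x,b})^2}.
\]
Let $X^+=\{2^{j-1}x_0:L/2\le j\le L\}$, so that $|X^+|\ge L/2$. Let $C$ be the total number of changes in the windows $W_x$ with $x\in X^+$. Each change involves two actions, so the mean of $C_{x,b}$ over $X^+\times\mathcal A$ is at most $4C/(mL)$. Jensen's inequality gives
\[
D\ge\frac1{3072\,e^2\,(1+4C/(mL))^2}.
\]
For $x'\in X^+$, we have $x\le x'$ with probability at least $\frac12$, so $\PP(U>1/x')\ge e^{-2}/2$. Hence $C\le2e^2G$. The claim follows from $8e^2<60$ and $3072e^2<200^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\eta_0=10^{-7}$. Put $k=n-3$, $x_0=kr$ and $L=\lfloor\log_2(\Lambda/(mkr))\rfloor\ge1$. Every $x\in X$ then satisfies $kr\le x\le\Lambda/(2m)$. Let $\beta=1$ for part (i) and $\beta=2^k$ for part (ii).

\emph{Step 1: the models.} The states are $\so,1,\dots,k,\sg,\sfail$. The process starts at $\so$, and $\sg,\sfail$ are absorbing. We call $1,\dots,k$ \emph{stages}. To \emph{advance} from stage $i$ is to move to $i+1$, or to $\sg$ if $i=k$. No reward depends on the action.

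The only baseline transition is $\so\to\sg$, at rate $r$ under every action. The baseline reward is $1$ at $\so$ and $\sg$. Elsewhere it is $1$ in part (i) and $\eta e^{-\varepsilon}$ in part (ii). Actions have no effect in this model, so $\pi=\mu$ maximizes $\Bg$, and
\[
d^\pi_\theta(\so)=d^\pi_\theta(\sg)=\tfrac12,\qquad\Bg=e^{-\varepsilon}/r.
\]
In every perturbed model, the only transition out of $\so$ is $\so\to1$, at rate $\beta r$, and the reward is
\[
\tilde R(\so)=e^{-\varepsilon}\frac{1+\beta}2,\qquad\tilde R(\sg)=e^{-\varepsilon}\frac{2^k(1+\beta)}{2\beta},\qquad\tilde R=\eta e^{-\varepsilon}\ \text{elsewhere}.
\]
In part (ii) this equals the baseline reward. We use two finite families of perturbed models.
\begin{itemize}[leftmargin=10mm]
\item A \emph{hard model} has parameters $(x_i,b_i)\in X\times\mathcal A$ for $i=1,\dots,k$. Under action $a$, stage $i$ advances at rate $\frac{x_i}2(1+m\ind\{a=b_i\})$ and moves to $\sfail$ at rate $x_i-r$.
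\item A \emph{neutral model} has parameters $x_i\in X$. Under every action, stage $i$ advances at rate $2x_i-r$ and has no other transition.
\end{itemize}
At the stages, $q\le2mx_i\le\Lambda$. At $\so$, $q=(1+\beta)r\le\Lambda$. So all these models lie in $\Theta_\Lambda$.

Under $\pi$, the discounted probability of advancing from stage $i$ is $\frac12$ in a hard model, and $1-r/(2x_i)\ge\frac12$ in a neutral model. In both families, therefore,
\[
d^\pi_{\tilde\theta}(\so)=\frac1{1+\beta},\qquad d^\pi_{\tilde\theta}(\sg)\ge\frac{\beta\,2^{-k}}{1+\beta}.
\]
Hence $f_{\tilde\theta}\le\varepsilon$ at $\so$ and $\sg$, and both families lie in $\Cg$.

\emph{Step 2: a common probability space.} Let $\sigma$ satisfy~\eqref{eq:deliver} on the hard models. Under a law $\PP_0$, let the seed, $U_0$ and the pairs $(x_i,U_i)$, $1\le i\le k$, be independent. Here $U_0$ is exponential with rate $(1+\beta)r$, and each $(x_i,U_i)$ is distributed as in Lemma~\ref{lem:stage}. Show the controller the path $\so,1,\dots,k,\sg$ with holding times $U_0,\dots,U_k$.

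Let $\mathcal F_i$ be generated by the seed, $U_0$ and the first $i$ pairs. The plan at stage $i$ is $\mathcal F_{i-1}$-measurable, and so are its quantities $D_i$ and $G_i$ from Lemma~\ref{lem:stage}. Let $Z_i=Z(x_i,U_i)$ for this plan, and let $M_i=Z_1\cdots Z_i$, with $M_0=1$.

Consider a stage with parameters $(x,b)$ in a hard model. The density of advancing after time $u$, multiplied by $e^{-ru}$, is
\[
\frac x2\big(1+m\ind\{a(u)=b\}\big)e^{-3xu/2-mxT_b(u)/2}=\frac x2\big(1+m\ind\{a(u)=b\}\big)e^{-2xu}e^{-y_b(u)}.
\]
Its average over $b$ is $\frac12\cdot2xe^{-2xu}Z(x,u)$. The plans are the same functions of the seed and the holding times in every model, so we may average over each $b_i$ separately. It follows that the occupancy of $\sg$ under $\sigma$, averaged uniformly over the hard models, is $\frac\beta{1+\beta}2^{-k}\,\E_0M_k$. The occupancy of $\so$ is always $1/(1+\beta)$. Averaging~\eqref{eq:deliver} gives $1-\eta\le\frac12+\frac12\E_0M_k+\eta$. By Lemma~\ref{lem:stage},
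\begin{equation}\label{eq:budget}
\E_0\sum_{i=1}^kM_{i-1}D_i=1-\E_0M_k\le4\eta .
\end{equation}

In a neutral model, the discounted density of the holding times before stage $i$ is their conditional $\PP_0$-density given the scales, multiplied by
\[
\frac\beta{1+\beta}\prod_{j<i}\Big(1-\frac r{2x_j}\Big)\ge\frac12\Big(1-\frac1{2k}\Big)^k\ge\frac14 .
\]
A change planned at time $u$ of stage $i$ has the further weight $e^{-ru}e^{-(2x_i-r)u}=\PP_0(U_i>u\mid x_i)$. Averaging over the scales shows that some neutral model $\tilde\theta$ has
\begin{equation}\label{eq:count}
\Noff(\sigma;\tilde\theta)\ge\frac14\,\E_0\sum_{i=1}^kG_i .
\end{equation}

\emph{Step 3: removing the weights from~\eqref{eq:budget}.} Let $\gamma=32\eta$. We claim that
\begin{equation}\label{eq:typical}
\PP_0(D_1+\dots+D_k\le\gamma)\ge\tfrac12 .
\end{equation}
Let $\kappa$ be the first $i\in\{0,\dots,k-1\}$ for which $M_i<\frac12$ or $D_1+\dots+D_{i+1}>\gamma$, and let $\kappa=k$ if there is none. This is a stopping time, and $D_1+\dots+D_\kappa\le\gamma$. Lemma~\ref{lem:stage} and optional stopping give $\E_0M_\kappa\le1$ and $\E_0[-\log M_\kappa]\le4\gamma$. The function $z-1-\log z$ is nonnegative and exceeds $\frac16$ on $(0,\frac12)$. Hence
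\[
\PP_0(M_\kappa<\tfrac12)\le24\gamma\le\tfrac14 .
\]
Now suppose $\sum_iD_i>\gamma$ and $M_\kappa\ge\frac12$. Then $\kappa<k$, $D_1+\dots+D_{\kappa+1}>\gamma$ and $M_0,\dots,M_\kappa\ge\frac12$. So $\sum_iM_{i-1}D_i\ge\gamma/2$. By~\eqref{eq:budget} and Markov's inequality, this has probability at most $8\eta/\gamma=\frac14$. This proves~\eqref{eq:typical}.

\emph{Step 4: counting switches.} On the event in~\eqref{eq:typical}, Lemma~\ref{lem:stage} and the convexity of $t\mapsto t^{-1/2}$ give
\[
k+\frac{60}{mL}\sum_iG_i\ge\frac1{200}\sum_iD_i^{-1/2}\ge\frac{k^{3/2}}{200\sqrt\gamma}\ge\frac{k^{3/2}}{1200\sqrt\eta}.
\]
Since $2400\sqrt\eta\le1$, the term $k$ is at most half of the right side. So $\sum_iG_i\ge mLk^{3/2}/(144000\sqrt\eta)$ with probability at least $\frac12$. Combine this with~\eqref{eq:count}, $k\ge n/4$ and $L\ge\frac12\log(\Lambda/(mnr))$. We obtain~\eqref{eq:lower} with $c_0=10^{-8}$.
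\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a model in $\Theta_\Lambda$ and drop it from the notation. Delete the actions with $\pi(a|s)=0$, which neither $\pi$ nor $\sigma_K$ uses. Write $q_s=(q(s,a))_{a\in\mathcal A_s}$, and write $|v|$ for the sum of the entries of a nonnegative vector $v$.

A \emph{schedule} at $s$ is a coordinatewise nondecreasing curve $T_s:[0,\infty)\to[0,\infty)^{\mathcal A_s}$ with $|T_s(u)|=u$. A family $T=(T_s)_s$ controls the process as follows: when the process is at $s$ and has spent a total time $u$ there, the actions are averaged with weights $T_s'(u)$. Let $\nu^T$ be the resulting occupancy measure. A stationary policy $p$ is the family of rays $T_s(u)=u\,p(\cdot|s)$. Given its seed, $\sigma_K$ is also a family of schedules. For a multi-index $\alpha\in\{0,1,\dots\}^{\mathcal A_s}$ and $b\in\mathcal A_s$, define
\[
I_{s,\alpha,b}(T_s)=\int_0^\infty e^{-q_s\cdot T_s(u)}\,T_s(u)^\alpha\dd T_{s,b}(u).
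\]

\begin{lemma}\label{lem:factor}
For each pair $(z,a)$, there is a countable expansion
\[
\nu^T(z,a)=\sum_\iota C_\iota\prod_{s\in\mathcal S_\iota}I_{s,\alpha(\iota,s),b(\iota,s)}(T_s),
\]
in which $C_\iota\ge0$, $\mathcal S_\iota\subseteq\mathcal S$, $\alpha(\iota,s)$ and $b(\iota,s)$ do not depend on $T$.
\end{lemma}

\begin{proof}
Expand $\nu^T(z,a)$ over the finite sequences of states that the process can traverse, from a start $s_0$ to $z$. The \emph{exit word} of $s$ lists, in order, the destinations of the jumps out of $s$. Put $\Gamma_{se}(u)=\sum_b\lambda^b_{se}T_{s,b}(u)$.

For a fixed sequence, replace the holding times at each state by their partial sums. This change of variables has Jacobian one. The sequence then contributes $r\rho(s_0)\prod_sW_s$. Here $W_s=1$ if $s\ne z$ has an empty word. Otherwise, for the word $e_1\cdots e_j$,
\begin{align*}
W_s&=\int_{0<u_1<\dots<u_j}e^{-q_s\cdot T_s(u_j)}\prod_{i=1}^j\mathrm d\Gamma_{se_i}(u_i)\qquad(s\ne z),\\
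W_z&=\int_{0<u_1<\dots<u_j<u}e^{-q_z\cdot T_z(u)}\prod_{i=1}^j\mathrm d\Gamma_{ze_i}(u_i)\dd T_{z,a}(u).
\end{align*}

Regard a letter $e$ in the word of $s$ as an edge $s\to e$. A family of words comes from a sequence from $s_0$ to $z$, necessarily unique, if and only if
\begin{enumerate}[label=(\alph*),leftmargin=10mm]
\item at each $s$, the out-degree minus the in-degree is $\ind\{s=s_0\}-\ind\{s=z\}$, and
\item from each $s\ne z$ with a nonempty word, repeatedly following last letters leads to $z$.
\end{enumerate}
Condition (a) is clearly necessary. Condition (b) is necessary because the times of last departure increase along last letters until $z$ is reached. For sufficiency, walk from $s_0$, always reading the next unused letter of the current state, until there is none. By (a), the walk stops at $z$. The unused edges then have equal in- and out-degrees at every state, and none leaves $z$, so none enters $z$. If $s$ has an unused letter, then its last letter is unused, and leads to a state other than $z$ that also has an unused letter. Iterating contradicts (b), so all letters are used.

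Conditions (a) and (b) depend only on the letter counts of the words and on the last letters at the states $s\ne z$. Group the sequences by $s_0$ and these data. Each group is a product, over $s$, of sets of words, so its contribution factorizes. For any vector $(j_e)_e$ of letter counts,
\[
\sum_{\substack{e_1\cdots e_j\\ \text{with counts }(j_e)}}\int_{0<u_1<\dots<u_j<u}\prod_{i=1}^j\mathrm d\Gamma_{se_i}(u_i)=\prod_e\frac{\Gamma_{se}(u)^{j_e}}{j_e!}.
\]
Consider a visited state $s\ne z$ with last letter $e^*$, whose earlier letters have counts $(j_e)$. Its factor is
\[
\int_0^\infty e^{-q_s\cdot T_s(u)}\prod_e\frac{\Gamma_{se}(u)^{j_e}}{j_e!}\dd\Gamma_{se^*}(u).
\]
The factor of $z$ has the same form, with all its letters counted and with $\mathrm dT_{z,a}$ in place of $\mathrm d\Gamma_{se^*}$. Each $\Gamma_{se}$ is a nonnegative linear combination of the $T_{s,b}$. Expanding the products proves the lemma. All rearrangements involve nonnegative terms.
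\end{proof}

From now on, $T_s$ is the random schedule of $\sigma_K$ at $s$. Let $p$ be the random stationary policy $p(a|s)=w_{s,a}/|w_s|$, and let $\bar T_s(u)=u\,p(\cdot|s)$ be its ray.

\begin{lemma}\label{lem:ray}
For all $s$, $\alpha$ and $a$,
\[
\big|\E I_{s,\alpha,a}(T_s)-\E I_{s,\alpha,a}(\bar T_s)\big|\le\frac9{8K^2}\,\E I_{s,\alpha,a}(\bar T_s).
\]
\end{lemma}

\begin{proof}
Drop the index $s$ and put $\Phi(v)=e^{-q\cdot v}v^\alpha$. Reparametrizing the ray gives
\[
I_{\alpha,a}(\bar T)=\int_0^\infty\Phi(yhw)\,hw_a\dd y .
\]
Phase 1 ends at the point $hw$. We compare Phase 2 with the range $y\ge1$ and Phase 1 with the range $y\le1$.

\emph{Phase 2.} While action $a$ is played in sweep $j$, the curve has coordinates
\[
T_a=h\pi(a)e^{\delta(j+V_a+v)},\quad v\in[0,1),\qquad T_b=h\pi(b)e^{\delta(j+V_b+\ind\{V_b<V_a\})}\quad(b\ne a),
\]
and $\mathrm dT_a=\delta T_a\dd v$. Put $t=j+V_a$, $V'_a=v$, and $V'_b=(V_b-V_a)\bmod1$ for $b\ne a$. Then $T=he^{\delta t}w'$, where $w'_b=\pi(b)e^{\delta V'_b}$ for all $b$.

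Given $V_a$, and with $v$ uniform on $[0,1)$, the $V'_b$ are independent and uniform on $[0,1)$. So $w'$ has the law of $w$. Summing over $j$ and averaging over $V_a$ integrates $t$ over $[0,\infty)$ against Lebesgue measure. We obtain the exact identity
\begin{equation}\label{eq:exact}
\E\int_{\text{Phase 2}}\Phi(T)\dd T_a=\E\int_0^\infty\Phi(he^{\delta t}w)\,\delta he^{\delta t}w_a\dd t=\E\int_1^\infty\Phi(yhw)\,hw_a\dd y .
\end{equation}

\emph{Phase 1.} Fix $w$ and use the coordinates $y_b=T_b/(hw_b)\in[0,1]$. Up to the common factor $(hw)^\alpha hw_a$, we integrate $\Psi(y)=e^{-\zeta\cdot y}y^\alpha$ against $\mathrm dy_a$. Here $\zeta_b=hw_bq_b$, and $0<|\zeta|\le h\Lambda e^\delta\le1$. On the unit cube,
\[
|\partial_b\partial_{b'}\Psi|\le(\zeta_b+\alpha_b)(\zeta_{b'}+\alpha_{b'}),\qquad\text{so}\qquad\sum_{b,b'}|\partial_b\partial_{b'}\Psi|\le(1+|\alpha|)^2 .
\]
The $i$th pair of sweeps joins the lowest and highest corners of the cube $[\frac{i-1}K,\frac iK]^{\mathcal A_s}$. Its second sweep reverses the order of the first, so the path is symmetric about the centre of this cube. On this path and on the diagonal of the cube, the measure $\mathrm dy_a$ therefore has mass $1/K$ and barycentre at the centre. The two integrals of any affine function agree.

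On this cube, $\Psi$ is within $(1+|\alpha|)^2/(8K^2)$ of its first-order Taylor polynomial at the centre. Summing over $i=1,\dots,K$, the integrals of $\Psi$ along Phase 1 and along the diagonal of the unit cube differ by at most $(1+|\alpha|)^2/(4K^2)$. The integral along the whole ray is
\[
\int_0^\infty e^{-|\zeta|y}y^{|\alpha|}\dd y\ge|\alpha|!\ge\tfrac29(1+|\alpha|)^2 .
\]
So the Phase 1 error is at most $\frac9{8K^2}I_{\alpha,a}(\bar T)$. Taking expectations and adding~\eqref{eq:exact} completes the proof.
\end{proof}

\begin{lemma}\label{lem:multi}
Let $v=(v_s)_s$ be nonzero, nonnegative weight vectors, and let $p_v(a|s)=v_{s,a}/|v_s|$. Put $\Delta_{\ba}=\det(rI-Q^{\ba})$ and $v^{\ba}=\prod_sv_{s,a_s}$. Then $\Delta_{\ba}>0$, and
\[
\det(rI-Q^{p_v})\prod_s|v_s|=\sum_{\ba}v^{\ba}\Delta_{\ba},\qquad\nu^{p_v}=\frac{\sum_{\ba}v^{\ba}\Delta_{\ba}\,\nu^{\ba}}{\sum_{\ba}v^{\ba}\Delta_{\ba}}.
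\]
\end{lemma}

\begin{proof}
The matrix $rI-Q^{\ba}$ is strictly diagonally dominant with positive diagonal, so $\Delta_{\ba}>0$. Let $H(v)=\operatorname{diag}(|v_s|)(rI-Q^{p_v})$. Its row $s$ is a linear function of $v_s$ alone. By Cramer's rule,
\[
\nu^{p_v}(z,a)\det H(v)=r\,v_{z,a}\det H_z(v),
\]
where $H_z(v)$ is $H(v)$ with row $z$ replaced by $\rho$. Both $\det H(v)$ and the right side are linear in each $v_s$. Expanding each $v_s$ in unit vectors gives both identities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The schedules at different states are independent, and so are the rays. Take expectations in Lemma~\ref{lem:factor} and apply Lemma~\ref{lem:ray} to each of the at most $n$ factors in every term. This gives
\begin{equation}\label{eq:mix}
\Big(1-\frac9{8K^2}\Big)^n\E\nu^p(z,a)\le\nu^{\sigma_K}(z,a)\le\Big(1+\frac9{8K^2}\Big)^n\E\nu^p(z,a).
\end{equation}

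We next compare $\E\nu^p$ with $\nu^\pi$. Write $e^{\delta V_{s,b}}=\chi(1+\xi_{s,b})$ with $\chi=(e^\delta-1)/\delta$, so that $\E\xi_{s,b}=0$. Since $e^\delta/\chi\le1+\delta$ and $1/\chi\ge e^{-\delta}\ge1-\delta$, we have $|\xi_{s,b}|\le\delta$.

Fix the weights at all states except $s$. By Lemma~\ref{lem:multi}, $\nu^p(z,a)$ is a ratio of two linear forms in $w_s$ with nonnegative coefficients. Unless it vanishes identically, it equals its value at $w_s=\pi(\cdot|s)$ multiplied by
\[
\frac{1+Y_1}{1+Y_2}=1+Y_1-Y_2+\frac{Y_2(Y_2-Y_1)}{1+Y_2},
\]
where $Y_1$ and $Y_2$ are fixed convex combinations of the $\xi_{s,b}$. Both have mean zero and absolute value at most $\delta$. The expectation of this multiplier is thus within $2\delta^2/(1-\delta)\le3/K^2$ of $1$. Replacing $w_s$ by $\pi(\cdot|s)$ one state at a time gives
\[
(1-3/K^2)^n\,\nu^\pi(z,a)\le\E\nu^p(z,a)\le(1+3/K^2)^n\,\nu^\pi(z,a).
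\]
Together with~\eqref{eq:mix} and $\frac98+3<5$, this proves~\eqref{eq:accuracy}.

Finally, a switch at $s$ occurs only when the timetable of $s$ moves to its next action. Sweep $j$ of Phase 2 begins after a total time $h|w_s|e^{\delta j}\ge he^{\delta j}$ at $s$. After a total time $u$ at $s$, the number of switches there is therefore at most
\[
m\big(2K+1+K\max\{0,\log(u/h)\}\big)\le mK\big(4+\log(1+\Lambda u)\big).
\]
At time $t$, the times spent at the $n$ states sum to $t$, so concavity of the logarithm gives the pathwise bound. The quantity $N$ is the integral of the expected number of switches up to $t$ against $re^{-rt}\dd t$. A second use of concavity gives the bound on $N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

\begin{proof}
Apply Lemma~\ref{lem:multi} to the baseline with $v=\pi$. It shows that $P$ is a probability distribution and that
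\begin{equation}\label{eq:split}
\sum_{\ba}P(\ba)\,\nu^{\ba}_\theta=\nu^\pi_\theta .
\end{equation}
Fix $\tilde\theta\in\Cl$ and $\ba$ with $P(\ba)>0$. We claim that
\begin{equation}\label{eq:det}
\log\big(rJ(\ba;\tilde\theta)\big)\ge\sum_{s,a}\nu^{\ba}_\theta(s,a)\Big(\log R_\theta(s,a)-\frac{c_{\tilde\theta}(s,a)}r\Big).
\end{equation}
This inequality appears in the proof of \cite[Theorem 3.6]{cao}, for models with the same possible jumps. We give a direct proof without that assumption.

Write $d,\tilde d$ and $\lambda,\tilde\lambda$ for the occupancies and rates of $\ba$ in the two models, and let $\mathcal S_0$ be the support of $d$. By~\eqref{eq:split}, $\mathcal S_0$ lies in the support of $d^\pi_\theta$, where $c_{\tilde\theta}$ is finite. So $\lambda_{ss'}>0$ implies $\tilde\lambda_{ss'}>0$ for $s\in\mathcal S_0$, and hence $\tilde d>0$ on $\mathcal S_0$. Put $g=d/\tilde d$ on $\mathcal S_0$ and $g=0$ elsewhere.

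The inequality $\ell(x,yz)\ge0$ reads $\ell(x,y)\ge x\log z-y(z-1)$, with $0\log0=0$. Applying it with $z=g(s')/g(s)$ gives
\[
\sum_{s\in\mathcal S_0}d(s)\sum_{s'\ne s}\ell(\lambda_{ss'},\tilde\lambda_{ss'})
\ge\sum_{s\in\mathcal S_0}d(s)\sum_{s'\ne s}\lambda_{ss'}\log\frac{g(s')}{g(s)}
-\sum_{s\in\mathcal S}\tilde d(s)\sum_{s'\ne s}\tilde\lambda_{ss'}\big(g(s')-g(s)\big).
\]
In the last sum we have added the terms with $s\notin\mathcal S_0$, which are nonnegative. The balance equations are $dQ^{\ba}_\theta=r(d-\rho)$ and $\tilde dQ^{\ba}_{\tilde\theta}=r(\tilde d-\rho)$. By these, the right side equals
\[
r\sum_{\mathcal S_0}d\log g+r\sum_{\mathcal S_0}\rho\,(g-1-\log g)\ \ge\ r\sum_{\mathcal S_0}d\log g .
\]
Jensen's inequality gives $\log(rJ(\ba;\tilde\theta))\ge\sum_{s\in\mathcal S_0}d(s)\big(\log R_{\tilde\theta}(s,a_s)-\log g(s)\big)$. Combining the two bounds proves~\eqref{eq:det}.

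Now average~\eqref{eq:det} over $P$. Concavity of the logarithm and~\eqref{eq:split} give
\[
\log\big(rJ(\sigma;\tilde\theta)\big)\ge\mathcal R-\frac1r\sum_{s,a}\nu^\pi_\theta(s,a)\,c_{\tilde\theta}(s,a).
\]
At each state in the support of $d^\pi_\theta$, the Gibbs variational inequality gives
\[
\sum_a\pi(a|s)c_{\tilde\theta}(s,a)\le\tau\,\mathrm{KL}\big(\pi(\cdot|s)\|\mu(\cdot|s)\big)+\tau\log\sum_a\mu(a|s)e^{c_{\tilde\theta}(s,a)/\tau}.
\]
Summing against $d^\pi_\theta$ and using $\tilde\theta\in\Cl$, we get $\sum_{s,a}\nu^\pi_\theta(s,a)c_{\tilde\theta}(s,a)\le\tau\mathcal H+\varepsilon$. Hence $J(\sigma;\tilde\theta)\ge\Bl$. The controller follows one deterministic stationary policy, so it makes no switches.
\end{proof}

\end{document}
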